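\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}

\title{When Do Bayesian Trees Select the Right Symbolic Feature?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian tree methods are used in symbolic regression to choose among transformations of the same inputs. Existing variable selection theory does not explain this use, because many sets of transformations represent the regression function exactly and give the same rate of convergence. Luo and Li (2024) proposed that trees favor the feature whose ranking agrees with that of the signal. We study this principle for the full posterior distribution, with a fixed dictionary of features and a growing sample. (i) For Bayesian CART the principle holds. Under a nondegeneracy condition that allows the features to be functions of one another, the proportion of splits on the rank-concordant features tends to one. (ii) For Bayesian Additive Regression Trees (BART), we prove the same conclusion when the competing features have \emph{crossing numbers} below one, or equal to one under a transversality condition. This covers the selection of sums and products from any analytic, coordinatewise monotone dictionary. (iii) The threshold one cannot be raised, and the principle fails as soon as there are two trees. In a linear model with a standard set of unary operators, the inclusion proportion of the true variable tends to zero, and BART selects two features that do not determine the signal. The proofs rest on a variational principle for the posterior with the exact leading constant.
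\end{abstract}

\section{Introduction}

\subsection{Symbolic feature selection with trees}

Symbolic regression builds features such as $x_1x_2$ or $\sin(\pi x_1)$ by composing operators, and it has to discard most of them after each round. The iBART method of Ye, Senftle and Li (2024) does this with BART (Chipman, George and McCulloch, 2010). It keeps the features that receive a large share of the splitting rules. The method works well in experiments, and its authors ask for conditions under which this step retains the right features as the sample size grows.

This is not a variable selection problem of the usual kind. If the signal is $\sin(4x)$ and the candidates are $x$ and $\sin(4x)$, either candidate determines the signal, and trees grown on either one converge at the same rate. Luo and Li (2024) called the task \emph{symbolic feature selection} and proposed an explanation through rankings. The best split of a node is a threshold on the response, so a tree should prefer the feature that orders the observations as the response does. They justified this preference for individual splits and used it to define a screening statistic, the concordant divergence $\mathcal{T}_0$. They did not determine whether it governs the splits of a whole tree or ensemble drawn from the posterior.

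We show that the answer depends on whether there is one tree or more than one. To leading order, the posterior charges the same price for a split on any feature. A single tree with $K$ splits takes at most $K+1$ values, and the best use of these values is to cut along the level sets of the signal. A sum of trees has no such limit. It can place many jumps with one split on an oscillating feature and let another tree correct the offsets. Its preference therefore depends on how often a threshold is crossed as the signal increases.

The paper is organized as follows. Section~\ref{sec:setting} defines the model, the prior and the inclusion proportions. Section~\ref{sec:single} establishes the ranking principle for a single tree. Section~\ref{sec:forest} gives a condition for it to hold for BART, together with examples where it fails. Section~\ref{sec:tools} states the two results on which the proofs rest, and Section~\ref{sec:discussion} discusses the limits of the analysis.

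\subsection{Tree methods for variable selection}

Inclusion proportions were introduced by Chipman et al.\ (2010), who recommended using few trees so that the predictors compete for splits. Bleich et al.\ (2014) calibrated them by permutation. Horiguchi, Pratola and Santner (2021) showed that the distinct rules on a variable in a given ensemble count the jumps of its main effect. Posterior contraction rates were obtained by Ro\v{c}kov\'a and van der Pas (2020), Ro\v{c}kov\'a and Saha (2019) and Jeong and Ro\v{c}kov\'a (2023).

Two results are closest to ours. Liu, Ro\v{c}kov\'a and Wang (2021) proved selection consistency for forests with a spike-and-slab prior on the active set. They need the active set to be identifiable, which is what symbolic dictionaries lack. Tan et al.\ (2024) showed that, for discrete covariates, the BART posterior concentrates on the unbiased ensembles of smallest dimension. Our Proposition~\ref{prop:variational} plays a similar role for continuous features, where no ensemble is unbiased and the number of splits diverges.

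\subsection{Rankings and quantization}

The link between optimal groupings and rankings goes back to Fisher (1958). The best step approximation with $K$ pieces to a function $\varphi$ on $[0,1]$ has squared error asymptotic to $(\int|\varphi'|^{2/3})^3/(12K^2)$. This is classical in quantization theory (Bennett, 1948; Panter and Dite, 1951; Graf and Luschgy, 2000), as is the regularity of the cells of nearly optimal quantizers (Delattre, Fort and Pag\`es, 2004). We prove the version of these facts that we need. The main work is to show that the posterior attains the optimal constant, and to deduce from this which features it splits on.

\section{Inclusion Proportions and Concordance}\label{sec:setting}

\subsection{Notation}

We observe
\[
y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,N,
\]
where the inputs $x_i$ are independent copies of a random vector $X\in\mathbb{R}^d$, the $\xi_i$ are independent $N(0,1)$ errors independent of the inputs, and $\sigma>0$. A \emph{dictionary} consists of measurable maps $\theta_1,\dots,\theta_q$. We assume that each \emph{feature} $Z_j=\theta_j(X)$ has a continuous distribution function $F_j$, and call $U_j=F_j(Z_j)$ its \emph{rank}. The model and the dictionary are fixed as $N\to\infty$.

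A \emph{link} is a continuous function $\varphi$ on $[0,1]$ that has a continuous nonzero derivative outside a finite set of \emph{singular points}. We assume that the signal is a function of one feature, labeled $1$:
\begin{equation}\label{eq:model}
f(X)=\varphi(U),\qquad U=U_1,\qquad \varphi\text{ a link}.
\end{equation}
Neither the label nor the link is known to the statistician. We put
\[
J=\int_0^1|\varphi'(u)|^{2/3}\,du\in(0,\infty).
\]

\subsection{The prior}

The fitted function $g$ is a sum of $m$ independent trees, with $m$ fixed. The case $m=1$ is Bayesian CART (Chipman, George and McCulloch, 1998). A node of depth $t$ holding at least two observations is split with probability
\[
p_t=\alpha\gamma^{t}(1+t)^{-\beta},\qquad \alpha,\gamma\in(0,1],\quad \beta\ge0,\quad (\gamma,\beta)\ne(1,0).
\]
Its rule is $\theta_j(x)\le c$. The index $j$ is uniform on $\{1,\dots,q\}$, and the cutpoint $c$ is uniform on the values of $\theta_j$ observed in the node, other than the largest. Leaf values are independent $N(0,\tau^2)$ with $\tau>0$ fixed. The noise level is either known or has an independent prior whose density is continuous and positive at $\sigma$. We write $\Pi$ for the posterior.

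The choice $\gamma=1$ is the default BART prior. The choice $\alpha=1$, $\beta=0$ is the prior of Ro\v{c}kov\'a and Saha (2019), which Luo and Li also use.

The \emph{size} of a split is the number of observations in its smaller child. Fix $\nu\in[0,2/3)$, with $\nu>0$ if $\gamma=1$. Let $K_j$ be the number of splits on feature $j$ of size at least $N^\nu$, and let $K=\sum_jK_j$. The \emph{inclusion proportion} of feature $j$ is
\[
v_j=\E_\Pi[K_j/K],\qquad 0/0=0 .
\]
When $\gamma<1$ we may take $\nu=0$ and count every split. For the default prior we leave out splits that cut off fewer than $N^\nu$ observations, where $\nu$ is as small as we like. We say that the posterior \emph{selects} a set $S'$ of features if $\sum_{j\in S'}v_j\to1$ in probability.

The accuracy of the posterior will be of order
\[
\eps=\Big(\frac{4\lambda\sigma^2\log N}{N}\Big)^{1/3},\qquad\text{where }\lambda=1+\log_2(1/\gamma).
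\]

\subsection{Concordant and transversal features}

\begin{defn}[Concordant features]
The concordant features are those in
\[
S=\{j:\ U_j=U\text{ a.s., or }U_j=1-U\text{ a.s.}\}.
\]
\end{defn}

Up to a constant, the noiseless population version of the concordant divergence is
\[
\mathcal{T}_0(\theta)=\E\big[|f(X)-f(X')|\,\one\{(\theta(X)-\theta(X'))(f(X)-f(X'))\le0\}\big],
\]
where $X'$ is an independent copy of $X$. It vanishes exactly when $\theta$ and $f$ order almost every pair alike. Thus, for a monotone link, $j\in S$ if and only if $\mathcal{T}_0(\theta_j)=0$ or $\mathcal{T}_0(-\theta_j)=0$.

All features in $S$ induce the same splits of the sample, so they have equal inclusion proportions. If the posterior selects $S$, then $v_j\to\one\{j\in S\}/|S|$, and thresholding the $v_j$ at $1/(2q)$ recovers $S$ with probability tending to one.

\begin{defn}[Transversal features]
The dictionary is \emph{smooth} if $X$ has a Lebesgue density and, on an open set of probability one, every $\theta_j$ is continuously differentiable with nonzero gradient. A feature $j$ in a smooth dictionary is \emph{transversal} if $\nabla\theta_j(X)$ and $\nabla\theta_1(X)$ are linearly independent almost surely.
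\end{defn}

\section{Selection with a Single Tree}\label{sec:single}

For a single tree, it is enough that the competing features are not constant on the level sets of the true one.

\begin{thm}[Ranking principle for Bayesian CART]\label{thm:single}
Let $m=1$ and assume \eqref{eq:model}. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\varphi$ is monotone, and $\operatorname{Var}(U_j\mid U)>0$ almost surely for every $j\notin S$;
\item[(b)] the dictionary is smooth, and every $j\notin S$ is transversal.
\end{enumerate}
Then the posterior selects $S$, and $\eps K\to J$ in posterior probability.
\end{thm}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

Case (a) requires no joint density, no smoothness of the features and no bound on their correlations. A competitor may even determine the signal. Case (b) allows links that are not monotone. It therefore applies to the intermediate rounds of symbolic regression, where one wants to keep $x_1x_2$ because the signal is $\sin(\pi x_1x_2)$.

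\begin{example}[Phase and frequency]
Let $X\sim N(0,1)$ and $f(x)=\sin(4x)$, and take the dictionary
\[
\sin(4x),\quad \sin(4x+0.1),\quad \sin(4x+0.2),\quad x .
\]
This is one of the experiments in Table~1 of Luo and Li (2024). Given $\sin(4X)=t$, the feature $\sin(4X+\delta)$ takes the two values $t\cos\delta\pm\sqrt{1-t^2}\sin\delta$, and $X$ takes infinitely many values. By case (a), the inclusion proportion of $\sin(4x)$ tends to one. In the same way, a single tree selects $\sin(5x)$ against $\sin(4x)$, $\sin(6x)$ and $x$ when $f(x)=\sin(5x)$.
\end{example}

\section{Selection with Sums of Trees}\label{sec:forest}

\subsection{Crossing numbers}

To measure how many jumps a split can produce, we move the input through the level sets of the true feature and count how often the rule changes.

\begin{defn}[Sweeps and crossing numbers]\label{def:sweep}
A \emph{sweep} is a jointly measurable random path $(X_u)_{0<u<1}$ with two properties. First, for almost every $u$, the law of $X_u$ is the conditional law of $X$ given $U=u$. Second, each path can be cut into a bounded number of open intervals, called \emph{legs}, on each of which every $u\mapsto\theta_j(X_u)$ is weakly monotone. The \emph{crossing number} of feature $j$ is
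\begin{equation}\label{eq:kappa}
\kappa_j=\sup_c\ \E\,\#\{\text{legs on which }\one\{\theta_j(X_u)\le c\}\text{ is not constant}\}.
\end{equation}
The sweep is \emph{simple} if every rule changes its value at most twice along each path. If the sweep is simple and $\varphi$ is monotone, we may instead use, for all $j$,
\begin{equation}\label{eq:kappa2}
\kappa_j=\sup_c\ \P\big(\one\{\theta_j(X_u)\le c\}\text{ is not constant on }(0,1)\big).
\end{equation}
\end{defn}

A threshold on the true feature is crossed once. The next theorem says that BART selects this feature if no competitor is crossed more often.

\begin{thm}[Ranking principle for BART]\label{thm:forest}
Let $m\ge1$ and assume \eqref{eq:model}. Suppose that there is a sweep with $\kappa_j\le1$ for all $j$.
\begin{enumerate}
\item[(i)] We have $\eps K\to J$ in posterior probability, and $v_j\to0$ in probability whenever $\kappa_j<1$.
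\item[(ii)] If the dictionary is smooth and every $j\notin S$ with $\kappa_j=1$ is transversal, then the posterior selects $S$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:forest}.
\end{proof}

\begin{example}[Transformations of one variable]
Let $X$ be uniform on $(-1,1)$, let $f(x)=x^2$, and take the dictionary $x^2,|x|,x,x^3,e^x$. Use the sweep $X_u=\pm u$, with one random sign for the whole path. The last three features have crossing number $1/2$. Hence BART selects $\{x^2,|x|\}$, although each of the five features determines the signal.
\end{example}

Part (ii) is needed for binary operators. When $f=x_1+x_2$, the features $x_1$ and $x_2$ have crossing number one, and two trees grown on them already achieve the optimal rate. BART nevertheless abandons them in favor of their sum.

\begin{cor}[Symbolic dictionaries]\label{cor:dict}
Let $X$ be uniform on $(0,1)^d$, let $m\ge1$, and assume \eqref{eq:model}. The posterior selects $S$ in each of the following cases.
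\begin{enumerate}
\item[(i)] All features are real analytic, nonconstant and nondecreasing in each input, and $\theta_1$ is $\sum_ic_ix_i$ or $\prod_ix_i^{c_i}$ with all $c_i\ge0$.
\item[(ii)] The dictionary consists of the inputs and of
\[
x_i+x_k,\quad x_i-x_k,\quad x_ix_k,\quad x_i/x_k,\quad |x_i-x_k|\qquad(i\ne k).
\]
The link is monotone, and $\theta_1$ is any member other than a signed difference $x_i-x_k$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:dict}.
\end{proof}

Case (i) allows any number of layers of the operators $\{\mathrm{id},x^3,+,\times\}$ used by Luo and Li. Case (ii) is the binary layer of iBART.

\subsection{Failure of the ranking principle}

Without a bound on the crossing numbers, BART can discard a feature that equals the regression function.

\begin{thm}[BART can select the wrong features]\label{thm:fail}
\leavevmode
\begin{enumerate}
\item[(i)] Let $X$ be uniform on $(0,4)^d$ and $f(x)=x_1$. Form the dictionary by applying to each input the unary operators of iBART,
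\[
x,\quad e^x,\quad \log x,\quad |x|,\quad \sqrt x,\quad x^{-1},\quad x^2,\quad \sin(\pi x),\quad \cos(\pi x).
\]
For every $m\ge2$, the posterior selects $\{\sin(\pi x_1),\cos(\pi x_1)\}$.
\item[(ii)] Let $X$ be uniform on $(0,1)$ and let $n\ge2$ be an integer. Take
\[
f(x)=\theta_1(x)=nx \bmod 1,\qquad \theta_2(x)=(n+1)x\bmod 1,\qquad \theta_3(x)=x .
\]
There is a sweep with $\kappa_1=1$, $\kappa_2=1+1/n$ and $\kappa_3=1/n$. The posterior selects $\theta_1$ if $m=1$, and it selects $\theta_2$ for every $m\ge2$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

\begin{rem}
In part (i), the true feature and all its monotone transforms have vanishing inclusion proportions. The two selected features cannot distinguish $x_1$ from $x_1+2$. The ensemble recovers that information with a single split on $x_1$, which is invisible in the proportions. Part (ii) shows that the threshold one in Theorem~\ref{thm:forest} cannot be replaced by any larger number. It also shows that adding a second tree can move the limiting inclusion proportion of the true feature from one to zero.
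\end{rem}

\section{From Posteriors to Optimal Staircases}\label{sec:tools}

The proofs have a statistical part, which is common to all dictionaries, and a geometric part. To cover Theorem~\ref{thm:fail}, we state the statistical part under a weaker assumption than \eqref{eq:model}.

\begin{defn}[Representation]\label{def:rep}
A \emph{representation} of $f$ is an almost sure identity $f(X)=s(X)+\varphi(U)$ with the following properties. The function $\varphi$ is a link, and $s$ is a fixed tree in the features, with $s=0$ if $m=1$. The variable $U$ is a function of $X$ and is uniform on $(0,1)$. Finally, there is a fixed \emph{index tree} whose leaves are, up to null sets, events $\{U\in G\}$ for intervals $G$, and on each of these leaves some feature is a strictly monotone function of $U$.
\end{defn}

Model \eqref{eq:model} is the case where $s=0$ and the index tree has one leaf. We define $J$, sweeps and crossing numbers for a representation exactly as before.

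Call a split \emph{major} if its size is at least $n_0=N\eps/\log^6N$, and let $K^\circ$ be the number of major splits. For large $N$ we have $K^\circ\le K$. The \emph{pruned} ensemble $g^\circ$ is obtained by replacing every other internal node by the subtree at its larger child. Its splits are exactly the major splits of $g$. Put
\[
k(g)=K^\circ+c_0(K-K^\circ),\qquad c_0=\frac{\lambda-1+3\nu/2}{\lambda}\in(0,1),
\]
and define the truncated risk
\[
R_M(g)=\E_X\min\big\{(g(X)-f(X))^2/\eps^2,\ M^2\big\}.
\]

\begin{prop}[Variational principle]\label{prop:variational}
Suppose that $f$ has a representation. For all $M,\delta>0$,
\[
\Pi\Big(\eps\,k(g)+6R_M(g^\circ)>\tfrac32J+\delta\Big)\to0\quad\text{in probability}.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:variational}.
\end{proof}

The value $\frac32J$ is achieved by the best step function of $U$ with $J/\eps$ steps. So the posterior must trade splits against error as well as this step function does. This reduces selection to a deterministic question.

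Call a nonrandom sequence $(g_N,k_N)$ \emph{efficient} if $g_N$ is a sum of $m$ trees with at most $k_N$ splits in total, and
\[
\limsup_N\ \{\eps k_N+6R_M(g_N)\}\le\tfrac32J\qquad\text{for every }M .
\]

\begin{cor}[Reduction to efficient sequences]\label{cor:reduction}
Suppose that, for every efficient sequence, $\eps k_N\to J$ and $g_N$ has $(J+o(1))/\eps$ splits on features in $S'$. Then the posterior selects $S'$, and $\eps K\to J$ in posterior probability.
\end{cor}
\begin{proof}
Proposition~\ref{prop:variational} remains true with $M_N\to\infty$ and $\delta_N\to0$ slowly enough. Let $\mathcal{G}_N$ be the set of pairs $(g,k)$ such that $g$ has at most $k$ splits and $\eps k+6R_{M_N}(g)\le\frac32J+\delta_N$. Then $(g^\circ,k(g))\in\mathcal{G}_N$ with posterior probability tending to one. Every sequence drawn from the sets $\mathcal{G}_N$ is efficient, so the assumed limits are uniform on $\mathcal{G}_N$. Hence both $k(g)$ and the number of major splits on $S'$ are $(J+o(1))/\eps$. The count $K^\circ$ lies between them, so $K-K^\circ=(k(g)-K^\circ)/c_0=o(1/\eps)$. The claims follow.
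\end{proof}

The geometric part starts from the fact that a nearly optimal step function must look like the optimal one on almost every step.

\begin{lem}[Rigidity of nearly optimal staircases]\label{lem:stair}
Let $\cI_N$ be a random finite partition of $(0,1)$ into intervals with no singular point of $\varphi$ in their interiors. Let $h_N$ be a random step function that is nonincreasing on each interval where $\varphi'>0$ and nondecreasing on each interval where $\varphi'<0$. Let $U$ be uniform and independent of $(\cI_N,h_N)$, and let $I_N\in\cI_N$ contain $U$. Put
\[
a=\varphi'(U),\quad L_N=\frac{|I_N|}{\eps},\quad V_N=\frac{U-\operatorname{mid}(I_N)}{|I_N|},\quad r_N=\frac{h_N(U)-\varphi(U)}{\eps}.
\]
Suppose that $\E\#\cI_N\le k_N+o(1/\eps)$, and that $\limsup_N\{\eps k_N+6\E(r_N^2\wedge M^2)\}\le\frac32J$ for every $M$. Then:
\begin{enumerate}
\item[(i)] $\eps k_N\to J$ and $\eps\E\#\cI_N\to J$;
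\item[(ii)] $L_N\to|a|^{-2/3}$ and $r_N+aL_NV_N\to0$ in probability;
\item[(iii)] for subfamilies $\mathcal{F}_N\subset\cI_N$ chosen independently of $U$, we have $\P(I_N\in\mathcal{F}_N)\to0$ if and only if $\eps\E\#\mathcal{F}_N\to0$. We call such subfamilies \emph{negligible}.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:stair}.
\end{proof}

\section{Discussion and Future work}\label{sec:discussion}

Symbolic feature selection is decided by the leading constant in the trade-off between fit and tree size. For one tree this constant singles out the concordant features. For a sum of trees it does so when no competitor is crossed more often than the true feature. This supports the practice of screening with few trees, but it locates the qualitative change between one tree and two. When a dictionary contains periodic operators and the inputs span several periods, a small inclusion proportion under BART is not evidence that a feature can be dropped.

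Our results are asymptotic, with $m$ and $q$ fixed. They concern the exact posterior, and we do not analyze a sampler, a fixed grid of cutpoints or permutation thresholds. For the default prior we have not shown that the splits of size below $N^\nu$ are a negligible fraction of all splits. The crossing condition has the best possible threshold, but we do not claim that it is necessary for a given dictionary.

A natural next problem is a signal that is a sum of several symbolic features. The posterior must then choose among additive decompositions, and a symbolic dictionary usually offers many.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bennett, W. R. (1948). Spectra of quantized signals. \emph{Bell System Technical Journal} 27, 446--472.

Bleich, J., Kapelner, A., George, E. I. and Jensen, S. T. (2014). Variable selection for BART: an application to gene regulation. \emph{Annals of Applied Statistics} 8, 1750--1781.

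Chipman, H. A., George, E. I. and McCulloch, R. E. (1998). Bayesian CART model search. \emph{Journal of the American Statistical Association} 93, 935--948.

Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. \emph{Annals of Applied Statistics} 4, 266--298.

Delattre, S., Fort, J.-C. and Pag\`es, G. (2004). Local distortion and $\mu$-mass of the cells of one dimensional asymptotically optimal quantizers. \emph{Communications in Statistics: Theory and Methods} 33.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics} 36, 272--279.

Fisher, W. D. (1958). On grouping for maximum homogeneity. \emph{Journal of the American Statistical Association} 53, 789--798.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics} 28, 500--531.

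Graf, S. and Luschgy, H. (2000). \emph{Foundations of Quantization for Probability Distributions}. Springer.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69, 217--232.

Horiguchi, A., Pratola, M. T. and Santner, T. J. (2021). Assessing variable activity for Bayesian regression trees. \emph{Reliability Engineering \& System Safety} 207. arXiv:2005.13622.

Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{Journal of Machine Learning Research} 24. arXiv:2008.06620.

Kamae, T. and Krengel, U. (1978). Stochastic partial ordering. \emph{Annals of Probability} 6, 1044--1049.

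Liu, Y., Ro\v{c}kov\'a, V. and Wang, Y. (2021). Variable selection with ABC Bayesian forests. \emph{Journal of the Royal Statistical Society B} 83. arXiv:1806.02304.

Luo, H. and Li, M. (2024). Ranking perspective for tree-based methods with applications to symbolic feature selection. arXiv:2410.02623.

Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proceedings of the IRE} 39, 44--48.

Ro\v{c}kov\'a, V. and Saha, E. (2019). On theory for BART. \emph{Proceedings of AISTATS}.

Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Annals of Statistics} 48, 2108--2131.

Tan, Y. S., Ronen, O., Saarinen, T. and Yu, B. (2024). On the computational efficiency of Bayesian additive regression trees: an asymptotic analysis. arXiv:2406.19958.

Ye, S., Senftle, T. P. and Li, M. (2024). Operator-induced structural variable selection for identifying materials genes. \emph{Journal of the American Statistical Association} 119. arXiv:2110.10195.

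\endgroup

\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop:variational}}\label{app:variational}

We follow the scheme of prior mass and tests of Ghosal, Ghosh and van der Vaart (2000), but keep the leading constant in every exponent.

Functions are identified with their vectors of values at the inputs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_N=|\cdot|/\sqrt N$. Let $\pi$ be the prior, let $\varsigma$ be the noise parameter, and let $\mathcal{L}(g,\varsigma)$ be the likelihood ratio against $(f,\sigma)$. Put $r=(g-f)/\eps$ and
\[
\Lambda=\frac{\lambda\log N}{3\eps}=\frac{N\eps^2}{12\sigma^2}.
\]
Note that $1/\eps=N^{1/3+o(1)}$ and $\eps^{-1}\log\log N=o(\Lambda)$. We use two counting facts. There are at most $(k+1)^m4^k$ shapes for $m$ trees with $k$ splits in total, and
\begin{equation}\label{eq:pack}
\text{a subtree holding $n$ observations has at most $n/b$ splits of size at least $b$.}
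\end{equation}

\subsection{The marginal likelihood}

\begin{lem}\label{lem:evidence}
For every $\delta>0$, $\int\mathcal{L}\,d\pi\ge\exp\{-(\frac32J+\delta)\Lambda\}$ with probability tending to one.
\end{lem}

\begin{proof}
It suffices to obtain the bound with $O(\delta)$ in place of $\delta$. Constants in $O(\delta)$ depend only on $\varphi$, while other constants may depend on $\delta$.

\emph{A step function.} Choose finitely many disjoint closed intervals $G_i\subset(0,1)$ that avoid the singular points and the boundaries of the index tree. Choose them so that they cover all but length $\delta^3$ and satisfy $b_i:=\max_{G_i}|\varphi'|\le(1+\delta)\min_{G_i}|\varphi'|$. Divide $G_i$ into $\lceil|G_i|b_i^{2/3}/\eps\rceil$ equal cells, and call the interior knots \emph{free}. Divide the rest of $(0,1)$ by $O(\delta)/\eps$ \emph{fixed} knots, including the boundaries of the index tree, so that $\varphi$ oscillates by at most $\eps/\delta$ on each cell. On every cell use the value of $\varphi$ at the midpoint.

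This step function has $k\le(J+O(\delta))/\eps$ knots and uniform error $O(\eps)$. Its mean squared error is at most
\[
\frac{\eps^2}{12}\sum_i|G_i|b_i^{2/3}+\delta\eps^2\le\Big(\frac J{12}+O(\delta)\Big)\eps^2 .
\]

\emph{A set of parameters.} Define a set $B$ of parameters as follows. The first tree starts by reproducing the index tree on the sample. Below each leaf of the index tree it has a fixed balanced search tree on the knots in that leaf, using the feature that is monotone there. A fixed knot must cut the sample exactly as above, and fixed knots that would create empty cells are dropped. A free knot may move by $\eps/\log N$ in the scale of $U$. If $s\ne0$, the second tree reproduces $s$ on the sample. All remaining trees have depth at most one and target value zero. Every leaf value is within $\eps/\log N$ of its target, and $\varsigma\in[\sigma,\sigma+1/N]$.

By Chernoff's inequality, with probability tending to one, the window of every free knot holds between $N\eps/\log N$ and $3N\eps/\log N$ observations. Moving the knots then affects a fraction $O(1/\log N)$ of the sample. With Chebyshev's inequality, this gives $\sup_B\|r\|_N^2\le J/12+O(\delta)$ with probability tending to one.

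\emph{Its prior mass.} The first tree has depth at most $\log_2k+O(1)$. Each decision to split therefore has probability at least $N^{-(\lambda-1)/3-o(1)}$. Each leaf value has probability $N^{-1/3-o(1)}$. Decisions to stop and choices of features have probabilities bounded below. A fixed knot has probability at least $1/N$, so the fixed knots together cost a factor $e^{-O(\delta)\Lambda}$.

A free knot at a node with $n_A$ observations has probability at least $N\eps/(n_A\log N)$. There are at most $2^t$ nodes at depth $t$, and they are disjoint. Using $\log x\le2\sqrt x$ and the Cauchy--Schwarz inequality,
\[
\sum_A\log\frac{n_A}{N\eps}\le2\sum_{t\le\log_2k+O(1)}\sqrt{2^t/\eps}=O(1/\eps).
\]
So the free knots cost a factor $e^{-o(\Lambda)}$. The other trees and $\varsigma$ cost $N^{-O(1)}$. Altogether, $\pi(B)\ge\exp\{-(J+O(\delta))\Lambda\}$.

\emph{Conclusion.} On $B$ we have $\log\mathcal{L}\ge-1/\sigma-6\Lambda\|r\|_N^2+\eps\langle\xi,r\rangle/\sigma$. Average over $\pi(\cdot\mid B)$ and apply Jensen's inequality. Given the inputs, the average of the last term is centered Gaussian with variance $O(\Lambda)$. Hence $\log\int\mathcal{L}\,d\pi\ge-(\frac32J+O(\delta))\Lambda-O_P(\sqrt\Lambda)$.
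\end{proof}

\subsection{The price of a split}

Let $K^{\rm all}$ count all splits, whatever their size. Put $D=\lfloor\log_2(1/(\eps\log N))\rfloor$ and $\bar K=\Lambda/\sqrt{\log(1/p_D)}$. Since $p_D\to0$, we have $\bar K=o(\Lambda)$.

\begin{lem}\label{lem:prior}
We have $\Lambda^{-1}\log\pi(K^{\rm all}>\bar K)\to-\infty$. Moreover, uniformly in $x\ge0$ and in the inputs,
\[
\pi\big(K^{\rm all}\le\bar K,\ \|r\|_N\le\log N,\ \eps k(g)=x\big)\le\exp\{-(1-o(1))x\Lambda+o(\Lambda)\}.
\]
\end{lem}

\begin{proof}
At most $m2^D$ nodes have depth below $D$. For a shape with $K^{\rm all}$ splits, the product of the splitting probabilities is therefore at most
\begin{equation}\label{eq:shape}
p_D^{K^{\rm all}}e^{o(\Lambda)},\qquad\text{where }\log(1/p_D)\ge(1-o(1))\tfrac{\lambda-1}{3}\log N .
\end{equation}
Summing over shapes proves the first claim, because $\bar K\log(1/p_D)/\Lambda\to\infty$.

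For the second claim there are only $e^{o(\Lambda)}$ shapes, so we fix one. Draw its rules one at a time, parents before children, and give weight zero to outcomes in which a node cannot be split. Leaf indicators of different trees may be nearly linearly dependent, and we must show that random cutpoints rarely make them so.

\emph{One split.} Put $\vartheta=\tau^2/\log^3N$. At each stage let $\Sigma=I+\vartheta\sum_A\one_A\one_A^\top$, where the sum is over the current leaves of all trees. Let $P$ be the orthogonal projection on the span of these indicators. Splitting $A$ into $A_1$ and $A_2$ changes $\Sigma$ to
\[
\Sigma'=\Sigma''+\tfrac\vartheta2ww^\top,\qquad \Sigma''=\Sigma-\tfrac\vartheta2\one_A\one_A^\top,\qquad w=\one_{A_1}-\one_{A_2}.
\]
Since $\Sigma\succeq\vartheta\one_A\one_A^\top$, we have $\det\Sigma''\ge\frac12\det\Sigma$. Also $(\Sigma'')^{-1}\succeq I-P$. The matrix determinant lemma gives
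\begin{equation}\label{eq:det}
\det\Sigma'/\det\Sigma\ge\tfrac12(1+2\vartheta\Delta),\qquad \Delta=|(I-P)\one_{A_1}|^2 .
\end{equation}

Let $n_A$ be the number of observations in $A$, and let $D_A=\sum_{i\in A}P_{ii}$. Since $P\one_A=\one_A$, we have $D_A\ge1$. Fix a feature and $z>0$. Among the cutpoints with $\Delta\le z$, greedily choose a sequence whose ranks within $A$ are at least $\lceil8z\rceil$ apart. Differences of consecutive vectors $\one_{A_1}$ are indicators of disjoint subsets of $A$. Each has squared norm at least $8z$ and squared distance at most $4z$ from the range of $P$. After normalization they are orthonormal vectors $e$, supported on $A$, with $e^\top Pe\ge1/2$. So there are at most $2D_A$ of them.

It follows that at most $(2D_A+1)(8z+1)$ cutpoints have $\Delta\le z$, and hence $\P(\Delta\le z)\le48(1+z)D_A/n_A$. Integrating gives $\E(1+\Delta)^{-1/2}\le14\sqrt{D_A/n_A}$. By \eqref{eq:det}, conditionally on the earlier rules and for $\vartheta\le1$,
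\[
\E\sqrt{\det\Sigma/\det\Sigma'}\le\frac{\sqrt2}{\omega_A},\qquad \omega_A=\max\Big\{1,\frac1{14}\sqrt{\vartheta n_A/D_A}\Big\}.
\]
The factor $\omega_A$ is known before the rule at $A$ is drawn. Iterating, the final matrix $\Sigma$ satisfies
\begin{equation}\label{eq:mart}
\E\Big[(\det\Sigma)^{-1/2}\prod_A\omega_A\Big]\le2^{\bar K/2}=e^{o(\Lambda)},
\end{equation}
where the product is over all internal nodes.

\emph{Most factors are large.} Define $\bar D_A\ge D_A$ using the final projection, whose trace is at most $\bar K+m\le\Lambda$. Given $b\ge1$, call a node \emph{crowded} if $n_A<b\bar D_A/\log^2N$. The maximal crowded nodes of a tree are disjoint, so together they hold at most $b\Lambda/\log^2N$ observations. By \eqref{eq:pack}, they contain at most $\Lambda/\log^2N$ splits of size at least $b$. Every other split of size at least $b$ has $\omega_A\ge\sqrt b\,N^{-o(1)}$. Taking $b=n_0$ and $b=N^\nu$ gives
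\begin{equation}\label{eq:omega}
\sum_A\log\omega_A\ge(1-o(1))\Big\{\frac13K^\circ+\frac\nu2(K-K^\circ)\Big\}\log N-o(\Lambda).
\end{equation}

\emph{The leaf values.} Given the rules, $g$ is centered Gaussian with covariance $\tau^2\sum_A\one_A\one_A^\top$, summed over the leaves. By Markov's inequality, the conditional probability that $\|r\|_N\le\log N$ is at most
\[
e^{N\eps^2/(2\log N)}\ \E\exp\Big\{-\frac{|g-f|^2}{2\log^3N}\Big\}\le e^{o(\Lambda)}(\det\Sigma)^{-1/2}.
\]
Combine this with \eqref{eq:shape}, \eqref{eq:mart} and \eqref{eq:omega}. The claim follows from $K^{\rm all}\ge K$ and the identity
\[
\Big\{\frac{\lambda-1}3K+\frac13K^\circ+\frac\nu2(K-K^\circ)\Big\}\log N=\eps k(g)\Lambda.\qedhere
\]
\end{proof}

\subsection{Covering the truncated residuals}

Write $[r]$ for $r$ truncated to $[-M,M]$, and put $k_0=\lceil2J/\eps\rceil$.

\begin{lem}\label{lem:cover}
There is a set $\mathcal{W}\subset[-M,M]^N$, depending only on the inputs, with the following properties. First, $\log\#\mathcal{W}=o(\Lambda)$. Second, for every sum $g$ of $m$ trees with at most $k_0$ splits, some $w\in\mathcal{W}$ has $\|w-[r]\|_N=O(\log^{-2}N)$. In addition, $\|[r]\|_N^2-R_M(g)\to0$ in probability, uniformly over such $g$.
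\end{lem}

\begin{proof}
Suppose first that the partitions of the sample are given. Then $g$ ranges over a linear space of dimension at most $k_0+m$. Translation and truncation do not increase pseudo-dimension, so the vectors $[r]$ have pseudo-dimension at most $k_0+m$. By Haussler (1995), a subset of $[0,1]^N$ with pseudo-dimension $p$ has an $\eta$-cover of size at most $e(p+1)(2e/\eta)^p$ in the normalized $\ell^1$ distance. Taking $\eta=\log^{-4}N$ gives a cover of the required accuracy with logarithmic size $O(k_0\log\log N)$.

Next we round the partitions. Put $b=\lfloor n_0\rfloor$ and process each tree from the root. At each node, apply the original rule to the observations that now reach it. Then move the cutpoint so that the size of the smaller child is rounded down to a multiple $\ell b$ of $b$. Fewer than $b$ observations are diverted at each node. So all but $k_0b=O(N/\log^6N)$ observations reach their original leaves.

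The rounded trees are determined by their shapes and, at each split, by the feature, the side of the smaller child and the integer $\ell$. By \eqref{eq:pack}, the total number of binary digits of these integers is
\[
\sum_{i\ge0}\#\{\text{splits with }\ell\ge2^i\}\le\sum_{i\ge0}\min\Big\{k_0,\frac{mN}{2^ib}\Big\}=O(k_0\log\log N).
\]
There are thus $\exp\{O(k_0\log\log N)\}$ rounded partitions. Let $\mathcal{W}$ be the union of their covers.

For the last claim, fix $\eta>0$. The covers just built show that the functions $[r]^2$ have empirical $L^1$ covering number $e^{o(N)}$ at scale $\eta/8$. Pollard's inequality (Gy\"orfi et al., 2002, Theorem~9.1) bounds the probability of a uniform deviation above $\eta$ by $8e^{-N\eta^2/(128M^4)}$ times the expected covering number. This tends to zero.
\end{proof}

\subsection{Completion of the proof}

Condition on the inputs and put $e=y-f$. Let $\mathcal{A}$ be the event on which the following hold:
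\begin{enumerate}
\item[(A1)] $|e|^2\le N\sigma^2(1+N^{-1/4})$;
\item[(A2)] for every tree structure with at most $\bar K$ splits, the projection of $e$ on the span of $f$ and the leaf indicators has squared norm at most $\sigma^2\Lambda\log N$;
\item[(A3)] $\langle w,e\rangle\le T:=M\sigma\sqrt{2N\log(N\#\mathcal{W})}$ for all $w\in\mathcal{W}$.
\end{enumerate}
In (A2) there are $e^{o(\Lambda\log N)}$ spaces, each of dimension $o(\Lambda)$. Chi-square and Gaussian tail bounds therefore show that $\P(\mathcal{A})\to1$. For any set $B$ of parameters,
\begin{equation}\label{eq:fubini}
\E\Big[\one_{\mathcal{A}}\int_B\mathcal{L}\,d\pi\Big]=\int_B\P_{g,\varsigma}(\mathcal{A})\,d\pi .
\end{equation}
Take $B=\{\eps k(g)+6\|[r^\circ]\|_N^2>\frac32J+\delta\}$, where $r^\circ=(g^\circ-f)/\eps$. We may assume that $\delta<J/2$. Put $\bar\sigma^2=\sigma^2(1+2N^{-1/4})$.

Three parts of $B$ contribute less than $e^{-C\Lambda}$ to \eqref{eq:fubini}, for every $C$ and all large $N$.
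\begin{itemize}
\item If $K^{\rm all}>\bar K$, this follows from Lemma~\ref{lem:prior}.
\item If $\varsigma>\bar\sigma$, then (A1) has $\P_{g,\varsigma}$-probability at most $e^{-c\sqrt N}$, because a noncentral chi-square variable is stochastically larger than a central one.
\item If neither of these holds and $\|r\|_N>\log N$, then (A2) forces $\langle e,g-f\rangle\le|g-f|^2/2$. This has $\P_{g,\varsigma}$-probability at most $e^{-c\Lambda\log^2N}$.
\end{itemize}
On the rest of $B$, the part where $\eps k(g)>2J$ has prior mass at most $e^{-(2J-o(1))\Lambda}$. This follows from Lemma~\ref{lem:prior}, since $k(g)$ takes only polynomially many values.

Now let $x=\eps k(g)\le2J$. Then $g^\circ$ has at most $k_0$ splits, and it agrees with $g$ at all but $n_0\bar K=O(N/\log^5N)$ observations. So some $w\in\mathcal{W}$ is within $O(\log^{-2}N)$ of both $[r^\circ]$ and $[r]$. Since $\|r\|_N\le\log N$ and $[r]\,r\ge[r]^2$ coordinatewise,
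\[
N^{-1}\langle w,r\rangle\ge\|[r^\circ]\|_N^2-o(1),\qquad \|w\|_N^2=\|[r^\circ]\|_N^2+o(1).
\]
Apply Chernoff's bound to (A3) with parameter $\eps/\bar\sigma^2$. Since $\eps T=o(\Lambda)$,
\[
\P_{g,\varsigma}(\mathcal{A})\le\exp\Big\{\frac{\eps T}{\bar\sigma^2}-\frac{\eps^2}{\bar\sigma^2}\Big(\langle w,r\rangle-\frac{|w|^2}2\Big)\Big\}\le\exp\big\{-6\Lambda\|[r^\circ]\|_N^2+o(\Lambda)\big\}.
\]
On $B$ this is at most $\exp\{-(\frac32J+\delta-x)\Lambda+o(\Lambda)\}$. Multiply by the bound of Lemma~\ref{lem:prior} and sum over the values of $x$. We find that \eqref{eq:fubini} is at most $\exp\{-(\frac32J+\delta-o(1))\Lambda\}$.

Markov's inequality and Lemma~\ref{lem:evidence}, used with $\delta/2$, now give $\Pi(B)\to0$ in probability. The last claim of Lemma~\ref{lem:cover} lets us replace $\|[r^\circ]\|_N^2$ by $R_M(g^\circ)$ outside $B$. As $\delta$ is arbitrary, the proposition follows.\qed

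\section{Proof of Lemma \ref{lem:stair}}\label{app:stair}

Let $U'$ be a second uniform point of $I_N$, conditionally independent of $U$, and define $V_N'$ and $r_N'$ from it. Then $V_N$ and $V_N'$ are independent uniform variables on $[-\frac12,\frac12]$, independent of $(h_N,I_N)$. By the monotonicity assumption, $r_N'-r_N$ has the sign of $\varphi(U)-\varphi(U')$, and
\[
|r_N-r_N'|\ge|\varphi(U)-\varphi(U')|/\eps .
\]

The risk bound implies that $r_N$ and $r_N'$ are tight. The points $U$ and $U'$ lie in the same interval of strict monotonicity of $\varphi$, so $U-U'\to0$ in probability. Consequently
\[
(\varphi(U)-\varphi(U'))/\eps=(1+o_P(1))\,aL_N(V_N-V_N'),
\]
and $L_N$ is tight.

Pass to a subsequence on which $\eps k_N\to k_\infty$ and $(a,L_N,V_N,V_N',r_N,r_N')$ converges in law to $(a,L,V,V',r,r')$. In the limit, $(V,V')$ is independent of $(a,L)$, and $V'$ is independent of $(a,L,r)$. The law is unchanged when $(V,r)$ and $(V',r')$ are exchanged, and
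\begin{equation}\label{eq:assoc}
-a(V-V')(r-r')\ge a^2L(V-V')^2 .
\end{equation}
Letting $M\to\infty$ in the hypothesis gives $k_\infty+6\E r^2\le\frac32J$. Since $\E[1/L_N]=\eps\E\#\cI_N$, Fatou's lemma gives $\E[1/L]\le k_\infty$.

By \eqref{eq:assoc}, $|a|L|V-V'|\le|r-r'|$, so $\E[a^2L^2]<\infty$. Multiply \eqref{eq:assoc} by $L$ and take expectations. Symmetry and $\E[aLV'r]=0$ give $-2\E[aLVr]\ge\E[a^2L^2]/6$. Therefore
\[
\E(r+aLV)^2\le\E r^2-\tfrac1{12}\E[a^2L^2],
\]
and so
\[
\tfrac32J\ \ge\ \big(k_\infty-\E[1/L]\big)+\E\Big[\frac1L+\frac{a^2L^2}2\Big]+6\E(r+aLV)^2 .
\]

We have $1/L+a^2L^2/2\ge\frac32|a|^{2/3}$, with equality only at $L=|a|^{-2/3}$, and $\E|a|^{2/3}=J$. Hence $L=|a|^{-2/3}$, $r=-aLV$ and $k_\infty=\E[1/L]=J$. This holds for every subsequential limit, which proves (i) and (ii).

By Scheff\'e's lemma, $1/L_N\to|a|^{2/3}$ in $L^1$. Thus
\[
\eps\E\#\mathcal{F}_N=\E\big[\one\{I_N\in\mathcal{F}_N\}/L_N\big]=\E\big[\one\{I_N\in\mathcal{F}_N\}|a|^{2/3}\big]+o(1).
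\]
Since $|a|^{2/3}$ is integrable and almost surely positive, (iii) follows.\qed

\section{Proof of Theorem \ref{thm:single}}\label{app:single}

Let $(g_N,k_N)$ be an efficient sequence of single trees. We verify the hypothesis of Corollary~\ref{cor:reduction} with $S'=S$.

\subsection{Case (a)}

\emph{Step 1: the tree uses the nearest available value.} Let $h_N(u)$ be the leaf value of $g_N$ nearest to $\varphi(u)$. Since $\varphi$ is monotone, the level sets of $h_N$ are at most $k_N+1$ intervals. Cut them at the singular points to obtain $\cI_N$. Put $\tilde r_N=(g_N(X)-f(X))/\eps$. Then $|r_N|\le|\tilde r_N|$, so Lemma~\ref{lem:stair} applies and $\eps k_N\to J$.

Efficiency now gives $\limsup_N6\E(\tilde r_N^2\wedge M^2)\le J/2$ for every $M$. By Lemma~\ref{lem:stair}(ii), $\lim_N6\E(r_N^2\wedge M^2)$ increases to $J/2$ as $M\to\infty$. The difference $\tilde r_N^2\wedge M^2-r_N^2\wedge M^2$ is nonnegative and nondecreasing in $M$. Its mean therefore tends to zero for every $M$, and $|\tilde r_N|-|r_N|\to0$ in probability.

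Suppose that $g_N(X)=\mu'$ differs from $h_N(U)=\mu$, and put $\bar\mu=(\mu+\mu')/2$. Then $\bar\mu$ is not interior to $\varphi(I_N)$, and
\[
\eps(|\tilde r_N|-|r_N|)=2\min\{|\bar\mu-f(X)|,\ |\bar\mu-\mu|\}.
\]
By Lemma~\ref{lem:stair}(ii), the interval $\varphi(I_N)$ has length $(|a|^{1/3}+o_P(1))\eps$, and $\mu$ is within $o_P(\eps)$ of its center. The right side is thus at least $\{|a|^{1/3}(1-2|V_N|)-o_P(1)\}\eps$. We conclude that $\P(g_N(X)\ne h_N(U))\to0$.

\emph{Step 2: most leaves are bands of levels.} The function $h_N$ takes $(J+o(1))/\eps$ distinct values, and the tree has at most $(J+o(1))/\eps$ leaves. So outside a negligible family, the intervals $I$ have distinct values, and the value on $I$ belongs to a unique leaf $A_I$. By Step~1 and Markov's inequality, there is $\eta_N\to0$ such that
\[
\P(X\in A_I\mid U\in I)\ge1-\eta_N
\]
outside a further negligible family.

Let $I^+$ be the right neighbor of $I$. By Lemma~\ref{lem:stair}(iii), the neighbors of a negligible family form a negligible family. So outside a negligible family the properties above hold for both $I$ and $I^+$. Call the split at the lowest common ancestor of $A_I$ and $A_{I^+}$ the \emph{separator} of $I$. Its rule sends $X$ one way with probability at least $1-\eta_N$ given $U\in I$, and the other way with probability at least $1-\eta_N$ given $U\in I^+$.

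\emph{Step 3: separators use concordant features.} Suppose that the separator of $I$ uses $j\notin S$, and write its rule as $U_j\le c$ with $c\in[0,1]$. Let $\psi(u)$ and $\zeta(u)$ be the conditional mean and variance of $U_j$ given $U=u$. Write $\psi_I$ and $\zeta_I$ for their averages over $I$. If $I$ is sent to the left, then
\[
\zeta_I\le\E[\,|U_j-c|\mid U\in I]\le c-\psi_I+2\eta_N,\qquad \psi_{I^+}\ge c-\eta_N .
\]
The other case is symmetric, so in both cases
\begin{equation}\label{eq:sep}
\zeta_I\le|\psi_{I^+}-\psi_I|+3\eta_N .
\end{equation}

For any $H_N\to\infty$, the intervals with length outside $[\eps/H_N,\eps H_N]$ are negligible, and so are their neighbors. Thus $|I_N|/\eps$ and $|I_N^+|/\eps$ are bounded away from zero and infinity in probability. By the Lebesgue differentiation theorem, $\psi_{I_N^+}-\psi_{I_N}\to0$ and $\zeta_{I_N}\to\zeta(U)>0$ in probability. So \eqref{eq:sep} holds only on a negligible family.

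It follows that $(J-o(1))/\eps$ intervals have a separator that uses a feature in $S$. Such a rule is a threshold on $U$, and for $\eta_N<1/2$ it lies strictly between the midpoints of $I$ and $I^+$. These separators are therefore distinct splits, as required.\qed

\subsection{Case (b)}

We show that the tree is locally unaffected by the features outside $S$. Each leaf is a box in feature space, so at most two cutpoints bound it in feature $j$.

Let $j\notin S$ and fix $M$. Suppose that $|g_N(X)-f(X)|\le M\eps$, and that $Z_j$ is within $M\eps$ of a cutpoint bounding the leaf of $X$. Then $(f(X),Z_j)$ lies in a union of $O(1/\eps)$ squares, each of area $O(\eps^2)$. By transversality this pair has a density, so the event has probability tending to zero. Efficiency implies that $(g_N(X)-f(X))/\eps$ is tight. Hence
\begin{equation}\label{eq:far}
\eps^{-1}\min_{j\notin S}\operatorname{dist}(Z_j,\text{ cutpoints bounding the leaf of $X$ in feature $j$})\to\infty
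\end{equation}
in probability.

Fix $H$. Form $\cI_N$ by cutting $(0,1)$ at the singular points, at the multiples of $H\eps$, and at the thresholds on $U$ given by the splits on $S$. Given $X$, let $U'$ be uniform on $I_N$. We claim that the laws of $(g_N(X),U')$ and $(g_N(X),U)$ differ by $o(1)$ in total variation.

Up to an arbitrarily small probability, $X$ lies in a finite disjoint union of compact sets, each inside a $C^1$ chart with coordinates $(\theta_1,w)$. So it suffices to prove the claim on $\{X\in Q\}$ for one such set $Q$. Let $X'$ be the point with the same $w$ as $X$ and with first coordinate $F_1^{-1}(U')$. Since $F_1^{-1}$ is differentiable almost everywhere, $X'$ is defined with probability tending to one, and each feature moves by $O_P(\eps)$.

The density of $(U',w)$ is obtained from that of $(U,w)$ by averaging over the intervals of $\cI_N$. These densities differ by $o(1)$ in $L^1$, because the mesh tends to zero. Thus the laws of $(X',U')$ and $(X,U)$ differ by $o(1)$. The rules on $S$ do not separate $U$ from $U'$. Together with \eqref{eq:far}, this gives $g_N(X')=g_N(X)$ with probability tending to one, and the claim follows.

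The claim remains true if $H=H_N\to\infty$ slowly enough. For each $I\in\cI_N$, draw a point from the law of $X$ given $U\in I$, and let $h_N$ on $I$ be the value of $g_N$ at that point. With $U$ independent of these draws, $(h_N(U),U)$ has the law of $(g_N(X),U')$. So $\E(r_N^2\wedge M^2)=R_M(g_N)+o(1)$ for every $M$. Also, $\#\cI_N$ is at most the number of splits on $S$ plus $o(1/\eps)$. Lemma~\ref{lem:stair}(i) shows that both this number and $k_N$ are $(J+o(1))/\eps$.\qed

\section{Proof of Theorem \ref{thm:forest}}\label{app:forest}

We prove part (i) for any representation in the sense of Definition~\ref{def:rep}. Let $(g_N,k_N)$ be efficient, and let $k_{N,j}$ be its number of splits on feature $j$. Realize $X$ as $X_U$, with $U$ uniform and independent of the sweep.

Put $h_N(u)=(g_N-s)(X_u)$. This is a step function, and we ignore its values at isolated points. Form $\cI_N$ by cutting at the singular points of $\varphi$ and at those jumps of $h_N$ that have the sign of $\varphi'$. Then $\E(r_N^2\wedge M^2)=R_M(g_N)$.

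\subsection{Part (i)}

We claim that
\begin{equation}\label{eq:count}
\E\#\cI_N\le\sum_j\kappa_jk_{N,j}+O(1).
\end{equation}
Under definition \eqref{eq:kappa} this is immediate. A jump occurs only at the end of a leg or where a rule changes, each rule changes at most once on a leg, and $s$ has $O(1)$ rules.

Under definition \eqref{eq:kappa2}, assume by symmetry that $\varphi$ increases. An upward jump of a sum is an upward jump of one of its terms. So it suffices to show that, along a path of a simple sweep, the number of upward jumps of a tree is at most the number of its rules that are not constant on the path.

Join the ends of the path to make a circle, and count the ascents in the cyclic sequence of values of the tree. We bound this count by induction on the tree. If the root rule is constant, pass to the subtree that is visited. Otherwise the root rule divides the circle into two arcs. Let $b_i$ and $e_i$ be the first and last values on arc $i$.

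Close each arc into a circle. The resulting cyclic sequence is obtained by deleting terms from that of the corresponding subtree along the whole path. Deleting terms cannot increase the number of ascents, so the inductive bound applies to both closed arcs. Finally,
\[
\one\{e_1<b_2\}+\one\{e_2<b_1\}\le1+\one\{e_1<b_1\}+\one\{e_2<b_2\},
\]
because $e_1+e_2<b_1+b_2$ whenever the left side equals two. The root therefore adds at most one ascent. This proves \eqref{eq:count}.

Since all $\kappa_j\le1$, Lemma~\ref{lem:stair} applies. Its part (i) and \eqref{eq:count} give
\[
\eps k_N\to J,\qquad \eps\sum_jk_{N,j}\to J,\qquad \eps\sum_j(1-\kappa_j)k_{N,j}\to0 .
\]
Corollary~\ref{cor:reduction}, with $S'=\{j:\kappa_j=1\}$, proves part (i).

\subsection{Part (ii)}

Now $s=0$ and $U=U_1$. Apart from the singular points, each interior endpoint of $\cI_N$ is a time at which some rule of $g_N$ \emph{switches}, meaning that its left and right limits along the path differ. There are $(J+o(1))/\eps$ endpoints in expectation.

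Features with $\kappa_j<1$ account for $o(1/\eps)$ of them, by part (i). A rule on a feature in $S$ agrees almost everywhere with a threshold on $u$, so it accounts for at most one. By Corollary~\ref{cor:reduction}, it remains to show that each transversal feature $j$ accounts for $o(1/\eps)$ endpoints in expectation. By Lemma~\ref{lem:stair}(iii), this means that $\P(E_N)\to0$, where $E_N$ is the event that a rule on $j$ switches at the right endpoint of $I_N$.

\emph{The next jump is predictable.} The right endpoint of $I_N$ is $U+\eps L_N(\frac12-V_N)$. By Lemma~\ref{lem:stair}(ii), it equals $U+\eps T_N(X)+o_P(\eps)$, where
\[
T_N(X)=\frac12|\varphi'(U)|^{-2/3}+\frac{g_N(X)-\varphi(U)}{\eps\,\varphi'(U)} .
\]
The variables $T_N(X)$ are tight, and $T_N(x)$ depends on $x$ only through $\theta_1(x)$ and $g_N(x)$.

Let $B$ be the derivative of $u\mapsto\theta_j(X_u)$ at $U$. It exists almost surely, by monotonicity on the legs. Let $\mathcal{C}$ be the set of cutpoints of $g_N$ on feature $j$. Linearizing at $U$, we find that on $E_N$
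\[
\operatorname{dist}\big(Z_j+\eps BT_N(X),\ \mathcal{C}\big)=o_P(\eps).
\]

\emph{A perturbation within the level set.} By transversality, it suffices to bound $\P(E_N,X\in Q)$ for a compact set $Q$ inside a $C^1$ chart that has $\theta_1$ and $\theta_j$ among its coordinates. Fix $\eta\in(0,1)$. Choose a random variable $B_\eta$ with finitely many values, not depending on $N$, such that $|B_\eta|\le|B|$ and $\limsup_N\P(|(B-B_\eta)T_N(X)|>\eta/2)\le\eta$. Then
\begin{equation}\label{eq:near}
\P(E_N,X\in Q)\le\P\big(X\in Q,\ \operatorname{dist}(\theta_j(X)+\eps B_\eta T_N(X),\mathcal{C})\le\eta\eps\big)+\eta+o(1).
\end{equation}

On $\{X\in Q\}$, obtain $X'$ from $X$ by adding $\eps\sqrt\eta\,W$ to the coordinate $\theta_j$. Here $W$ is uniform on $[0,1]$ and independent of everything else. The law of $(X,B_\eta)$ on this event is described by finitely many integrable densities, and translation is continuous in $L^1$. So we may replace $X$ by $X'$ inside the distance in \eqref{eq:near}, at a cost $o(1)$.

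We have $\theta_1(X')=\theta_1(X)$. Also $g_N(X')=g_N(X)$ unless some $Z_i$ is within $C_Q\eps\sqrt\eta$ of a cutpoint on feature $i$. This confines $Z_i$ to a set of Lebesgue measure $O(\sqrt\eta)$. Since each $Z_i$ has a density, the probability of this exception tends to zero with $\eta$, uniformly in $N$.

Outside the exception, $T_N(X')=T_N(X)$, and the event becomes
\[
\operatorname{dist}\big(Z_j+\eps B_\eta T_N(X)+\eps\sqrt\eta\,W,\ \mathcal{C}\big)\le\eta\eps .
\]
Given everything but $W$, this has probability at most $\min\{1,2\sqrt\eta\,\Gamma_N\}$, where $\Gamma_N$ is the number of points of $\mathcal{C}$ within $\eps(|BT_N(X)|+2)$ of $Z_j$.

The variables $\Gamma_N$ do not depend on $\eta$, and they are tight. Indeed, for fixed $H$, the number of points of $\mathcal{C}$ within $H\eps$ of $z$ has integral $O(H)$ in $z$. Tightness follows because $Z_j$ has a density and $BT_N(X)$ is tight. Letting $N\to\infty$ and then $\eta\to0$ gives $\P(E_N,X\in Q)\to0$.\qed

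\section{Proof of Corollary \ref{cor:dict}}\label{app:dict}

Both dictionaries are smooth. In each sweep below, the inputs that do not appear in $\theta_1$ are drawn once and held fixed.

\emph{Case (i).} For $c_i>0$, put $W_i=c_iX_i$ in the linear case and $W_i=c_i\log X_i$ in the product case. These variables are independent with log-concave densities, and $\theta_1(X)$ is an increasing function of their sum. Efron (1965) proved that the conditional law of such a vector given $\sum_iW_i=t$ is stochastically increasing in $t$ for the coordinatewise order. Kamae and Krengel (1978) proved that a stochastically increasing family of laws on Euclidean space is the family of marginals of a process with nondecreasing paths.

The coordinates of this process are nondecreasing and sum to $t$, so its paths are continuous. Reparametrized by rank, it is a sweep with one leg, since every feature is nondecreasing along it. Hence $\kappa_j\le1$ for all $j$.

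Suppose that $j$ is not transversal. The $2\times2$ minors of $(\nabla\theta_1,\nabla\theta_j)$ are analytic and vanish on a set of positive measure, so they vanish identically. The level sets of $\theta_1$ are connected, so $\theta_j$ is a function of $\theta_1$. This function is analytic, nondecreasing and nonconstant, and therefore strictly increasing. Thus $j\in S$, and Theorem~\ref{thm:forest}(ii) applies.

\emph{Case (ii).} Let $V$ be uniform on $(0,1)$. If $\theta_1=x_1$, let $x_1$ run from $0$ to $1$. In the other cases let $(x_1,x_2)$ follow the path in the table, parametrized by the rank of $\theta_1$.
\begin{center}
\begin{tabular}{ll}
\toprule
$\theta_1$ & path of $(x_1,x_2)$\\
\midrule
$x_1+x_2$ & the broken line $(0,0)\to(V,1-V)\to(1,1)$\\
$x_1x_2$ & $(t^V,t^{1-V})$ for $0<t<1$\\
$x_1/x_2$ & the broken line $(0,V)\to(V,V)\to(V,0)$\\
$|x_1-x_2|$ & the segment from $(V,V)$ to $(1,0)$ or to $(0,1)$, chosen by a fair coin\\
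\bottomrule
\end{tabular}
\end{center}
These paths have the correct conditional laws. In the first and last rows, the point is uniform on each level set. In the second row, $\log X_1/\log(X_1X_2)$ is uniform and independent of $X_1X_2$. In the third row we replace $V$ by $\sqrt V$, which has the law of $\max(X_1,X_2)$, and this maximum is independent of $X_1/X_2$.

Along each path, every input and every ratio is monotone. Each sum, product, difference and absolute difference changes direction at most once. For the second row, note that $t^V-t^{1-V}$ has constant sign and one critical point. For the last row, note that $x_1x_2$ is quadratic along the segment. So all the sweeps are simple, and $\kappa_j\le1$ under \eqref{eq:kappa2}.

Comparing gradients shows that every $j\notin S$ is transversal, with one exception. When $\theta_1=|x_1-x_2|$, the features $\pm(x_1-x_2)$ are not transversal, but they have crossing number $1/2$. Theorem~\ref{thm:forest}(ii) applies in all cases.\qed

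\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}

We use Theorem~\ref{thm:forest}(i), which Appendix~\ref{app:forest} proves for every representation.

\emph{Part (i).} Let $U=(X_1/2)\bmod1$. Then
\[
f(X)=2\cdot\one\{X_1>2\}+2U .
\]
The first term is a tree with one split. The rule $\sin(\pi x_1)\le0$ separates $\{U<1/2\}$ from $\{U>1/2\}$, and $\cos(\pi X_1)=\cos(2\pi U)$ is strictly monotone in $U$ on each of these events. So this is a representation when $m\ge2$.

Sweep $x_1$ through $(0,2)$ or through $(2,4)$, according to a fair coin, and hold the other inputs fixed. The path covers one period of the sine and the cosine, so the sweep is simple. Under \eqref{eq:kappa2}, the features $\sin(\pi x_1)$ and $\cos(\pi x_1)$ have crossing number $1$. The monotone transforms of $x_1$ have crossing number $1/2$, and the features of the other inputs have crossing number $0$. All inclusion proportions except those of $\sin(\pi x_1)$ and $\cos(\pi x_1)$ therefore tend to zero.

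\emph{Part (ii).} For $U=Z_1$, use the sweep $X_u=(i+u)/n$ with $i$ uniform on $\{0,\dots,n-1\}$, cut into legs at the discontinuities of $\theta_2$. A generic level of $\theta_1$, $\theta_2$ or $\theta_3$ is attained at $n$, $n+1$ or $1$ points, respectively. Each point lies on the path with probability $1/n$. This gives the stated crossing numbers under \eqref{eq:kappa}.

Given $Z_1$, each of $Z_2$ and $Z_3$ takes $n\ge2$ equally likely values. So for $m=1$, Theorem~\ref{thm:single}(a) shows that the posterior selects $\theta_1$.

For $m\ge2$, write
\[
f(X)=s(X)+\frac n{n+1}Z_2,\qquad s(x)=\frac n{n+1}\lfloor(n+1)x\rfloor-\lfloor nx\rfloor .
\]
The function $s$ is a fixed tree in $\theta_3$, so this is a representation with $U=Z_2$. Use the sweep $X_u=(i+u)/(n+1)$ with $i$ uniform on $\{0,\dots,n\}$. The same count gives crossing numbers $n/(n+1)$, $1$ and $1/(n+1)$ for $\theta_1$, $\theta_2$ and $\theta_3$. Hence $v_1\to0$ and $v_3\to0$, and the posterior selects $\theta_2$.\qed

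\end{document}
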